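\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{harris}{Harris' theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of geometric ergodicity of the block Gibbs sampler for Bayesian probit linear mixed models with improper priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we revisit the two-block Gibbs sampler for Bayesian probit linear mixed models with a flat prior on the regression coefficients and possibly improper priors on the precision parameters. Wang and Roy (2018) established its geometric ergodicity in two theorems, one for full rank designs and one for a class of rank deficient designs. We obtain both from a single short drift argument for the chain of latent variables and precisions. Apart from Harris' ergodic theorem, the proof needs only elementary properties of the normal and gamma distributions. It also removes a gamma function condition from the second theorem. Consequently, under Wang and Roy's assumptions on the design and the data, the sampler is geometrically ergodic whenever the posterior is proper. The same argument covers the Haar PX-DA algorithm.
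\end{abstract}

\noindent\textbf{\textit{key words:}} Data augmentation, Drift condition, Geometric ergodicity, Harris' theorem, Posterior propriety, Probit mixed model

\section{Introduction}

Grouped or repeated binary responses are commonly analyzed with generalized linear mixed models. In Bayesian work the probit link is a standard choice, because it leads to simple Markov chain Monte Carlo algorithms. This article concerns the convergence of one such algorithm.

Let $y\in\{0,1\}^n$ be the observed responses. Let $X$ be an $n\times p$ matrix and $Z=(Z_1,\dots,Z_r)$, where $Z_j$ is $n\times q_j$, $q_j\ge1$ and $q=\sum_jq_j$. Write $W=(X,Z)$, with rows $w_i^T$. The regression coefficients $\beta\in\mathbb R^p$ and the random effects $u=(u_1^T,\dots,u_r^T)^T\in\mathbb R^q$ are collected in $\eta=(\beta^T,u^T)^T$. The model is
\begin{equation}\label{eq:model}
Y_i\mid\eta,\tau\overset{\text{ind}}{\sim}\text{Bern}\big(\Phi(w_i^T\eta)\big),\qquad
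u_j\mid\beta,\tau\overset{\text{ind}}{\sim}N(0,\tau_j^{-1}I_{q_j}),
\end{equation}
where $\Phi$ is the standard normal distribution function and $\tau\in\mathbb R_+^r=(0,\infty)^r$. The prior on $\beta$ is flat, and the prior on $\tau$ has the possibly improper density
\[
\pi(\tau)=\prod_{j=1}^r\tau_j^{a_j-1}e^{-b_j\tau_j},\qquad a_j\in\mathbb R,\quad b_j\ge0.
\]
We denote by $c(y)$ the integral of the likelihood against the prior, so that the posterior is proper when $c(y)<\infty$.

Using the latent variables $v$ of \citet{AC}, \citet{WR} constructed a Gibbs sampler with the two blocks $\eta$ and $(v,\tau)$. Their main result, given in their Theorems 2 and 3, is that this sampler is geometrically ergodic. This property underlies central limit theorems and valid standard errors for the resulting estimators \citep{RR97,FJ}. For probit regression without random effects, it was proved by \citet{RH07} under a flat prior and by \citet{CK} under normal priors; see \citet{QH} and \citet{AZ} for quantitative results. Linear mixed models with improper priors were treated by \citet{TH} and \citet{RH12}, and logistic mixed models with $W$ of full rank by \citet{RaoRoy}.

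To our knowledge, the original proofs of Wang and Roy's two theorems are the only ones available. They use a separate drift function of $\eta$ for each theorem. Contraction of $W\eta$ comes from a partition into $2^n$ sign patterns and an argument of \citet{RH07}. Rank deficiency is handled with a partitioned inverse and two matrix lemmas based on \citet{RH12}, one of which bounds the conditional mean of $u$ uniformly in $\tau$. Finally, the drift functions are infinite on a null set, so the result is first proved for a restricted Feller chain and then transferred.

Our contribution is one proof of both theorems that needs none of these steps. We study the $(v,\tau)$-chain with the drift function
\begin{equation}\label{eq:V}
V(v,\tau)=\|v\|^2+\sum_{j=1}^r\big(\tau_j^{s}+\tau_j^{-s}\big),
\end{equation}
where $s>0$ is small and $\|\cdot\|$ is the Euclidean norm. Two observations make the calculation short. First, the assumption on the data supplies a vector inside the orthant where $v$ lives that is orthogonal to the columns of $W$. Pythagoras' theorem then gives an explicit contraction factor for $\|v\|^2$, valid for every $\tau$. Second, the part of $u_j$ that is confounded with $\beta$ keeps exactly its prior law given $(v,\tau)$, so there is no conditional mean or variance to estimate. Using this exact law also shows that condition (2) of Wang and Roy's Theorem 3 is unnecessary.

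Several ingredients come from earlier work. The use of the precision chain with a drift function made of small positive and negative powers is due to \citet{RH12}. So, in substance, is our treatment of large $\tau_j$ (Lemmas \ref{lem:normal}(b) and \ref{lem:scalar}(b), which we prove in full). The latent variable chain for probit regression was studied by \citet{QH}. For normal responses and proper priors, \citet{dH1} use small fractional moments along the null space of the design, and \citet{dH2} count rank deficiency block by block, as we do. Both papers retain a uniform bound on the conditional mean.

Section \ref{sec:prop} sets out the conditions and relates them to posterior propriety. Section \ref{sec:gibbs} recalls the sampler, and Section \ref{sec:ge} states the main theorem. Section \ref{sec:px} treats the Haar PX-DA algorithm, and Section \ref{sec:disc} has closing remarks. The theorems are proved in the appendices, the main one in Appendices \ref{app:lemmas} and \ref{app:main}.

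\section{Conditions and posterior propriety}\label{sec:prop}

Put $c_i=1-2y_i$, and let $W^*$ be the matrix with rows $c_iw_i^T$. The directions of $u_j$ that are confounded with $\beta$ form the subspace
\[
\mathcal U_j=\{h\in\mathbb R^{q_j}: Z_jh\text{ lies in the column space of }X\}.
\]
Let $d_j$ be its dimension and $P_j$ the orthogonal projection onto it. We work with the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item For each $j$, either $a_j<b_j=0$ or $b_j>0$.
\item For each $j$, $\nu_j:=2a_j+q_j>d_j$.
\item $X$ has full column rank, and $W\eta=0$ implies $u_j\in\mathcal U_j$ for every $j$.
\item $e^TW^*=0$ for some $e\in\mathbb R^n$ with all entries positive.
\end{enumerate}
They hold in both settings of \citet{WR}, as we now check.

\medskip\noindent\emph{Setting A.} Their Theorem 2 assumes (C1) together with (A1) $W$ has full column rank; (A2), which is (C4); and (A3) $2a_j+q_j>0$ for each $j$. By (A1), every $d_j$ is zero and (C3) holds. Then (A3) is (C2).

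\medskip\noindent\emph{Setting B.} In their Theorem 3, the first column of $X$ is the vector of ones $1_n$, and each $Z_j$ is the incidence matrix of a factor, so that $Z_j1_{q_j}=1_n$. Let $\tilde W$ be $W$ with the first column of each $Z_j$ deleted. The assumptions are (B1), which is (C1) with $q_j\ge2$ whenever $b_j=0$; (B2) $2a_j+q_j>1$ for each $j$; (B3) $\tilde W$ has full column rank; and (B4), which is (C4) for $\tilde W$. There is one further assumption, recalled in Remark \ref{rem:extra}, which we do not use.

The matrices $W$ and $\tilde W$ have the same column space. Hence (B4) gives (C4), and by (B3) the null space of $W$ has dimension $r$. It is therefore spanned by the $r$ independent null vectors of which the $j$th has intercept $-1$, $u_j=1_{q_j}$ and all other entries zero. Every element of $\mathcal U_j$ is the $u_j$-block of a null vector, so $\mathcal U_j$ is the span of $1_{q_j}$. Thus (C3) holds, $d_j=1$, and (B2) is (C2).

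\medskip
Conditions (C3) and (C4) enter the proofs through two constants. By (C3), the linear map $\eta\mapsto u_j-P_ju_j$ vanishes on the null space of $W$, so it is a linear function of $W\eta$. We may thus fix $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
W^TW\preceq\kappa I\qquad\text{and}\qquad\|u_j-P_ju_j\|^2\le\kappa\|W\eta\|^2\quad\text{for all }\eta\text{ and }j,
\end{equation}
where $\preceq$ is the positive semidefinite order. In (C4) we normalize $\|e\|=1$ and put $\varepsilon=\min_ie_i>0$.

The next result explains the role of (C1) and (C2). It is not used in the proof of the main theorem.

\begin{theorem}\label{thm:prop}
Assume (C3) and (C4).
\begin{enumerate}[label=(\alph*)]
\item If the posterior for the model \eqref{eq:model} is proper, then (C1) and (C2) hold.
\item Replace $\Phi$ in \eqref{eq:model} by any distribution function $F$, and let $\delta\sim F$. The posterior is proper if (C1) and (C2) hold and $E|\delta|^{p+t}<\infty$, where $t=\sum_{j:b_j=0}(-2a_j)+\sum_{j:b_j>0}(q_j-d_j)$.
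\end{enumerate}
\end{theorem}

Appendix \ref{app:prop} contains the proof. In Setting B, part (b) is Theorem 1 of \citet{WR}. For other necessary or sufficient conditions, see \citet{CSX} and \citet{RaoRoy2}.

\section{The two-block Gibbs sampler}\label{sec:gibbs}

Let $\mathcal Z=\{v\in\mathbb R^n:c_iv_i\le0\text{ for all }i\}$ be the closed orthant determined by $y$, and write $\xi=(v,\tau)\in\mathsf S=\mathcal Z\times\mathbb R_+^r$. The augmented posterior on $\mathbb R^{p+q}\times\mathsf S$ has the unnormalized density
\begin{equation}\label{eq:joint}
\pi^*(\eta,\xi)=e^{-\|v-W\eta\|^2/2}\prod_{j=1}^r\tau_j^{\nu_j/2-1}e^{-\tau_j(2b_j+\|u_j\|^2)/2},
\end{equation}
whose integral is a constant multiple of $c(y)$. Define
\[
\Sigma=W^TW+\operatorname{diag}(0_{p\times p},\tau_1I_{q_1},\dots,\tau_rI_{q_r}),\qquad H=W\Sigma^{-1}W^T.
\]
The matrix $\Sigma$ is positive definite because $X$ has full column rank. For real $k>0$, let $\chi^2_k$ denote a gamma variable with shape $k/2$ and rate $1/2$, and let $\chi_0^2=0$. The sampler moves from $\eta^{(m)}$ to $\xi^{(m+1)}$ and then to $\eta^{(m+1)}$ by drawing from the two conditionals of \eqref{eq:joint}.

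\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Given $\eta$, draw $v_i$ from $N(w_i^T\eta,1)$ conditioned on $c_iv_i\le0$, and draw $G_j\sim\chi^2_{\nu_j}$, all independently. Set
\begin{equation}\label{eq:tau}
\tau_j=\frac{G_j}{2b_j+\|u_j\|^2},\qquad j=1,\dots,r.
\end{equation}
\item Given $\xi$, draw $\eta\sim N(\Sigma^{-1}W^Tv,\Sigma^{-1})$.
\end{enumerate}

If a denominator in \eqref{eq:tau} vanishes, we follow \citet{WR} and draw all the $\tau_j$ from the Gamma$(1,1)$ distribution. This can matter only for the starting value, since Step 2 produces such an $\eta$ with probability zero.

\section{Geometric ergodicity of the sampler}\label{sec:ge}

When the posterior is proper, let $\Pi$ be the probability measure with density proportional to \eqref{eq:joint}. The sampler is geometrically ergodic if there are $\rho\in(0,1)$ and a finite function $J$ such that, for every $\eta\in\mathbb R^{p+q}$ and $m\ge1$,
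\begin{equation}\label{eq:ge}
\big\|\Pr\big((\eta^{(m)},\xi^{(m)})\in\cdot\mid\eta^{(0)}=\eta\big)-\Pi\big\|_{\rm TV}\le J(\eta)\rho^m.
\end{equation}
The same bound then holds for the marginal chain $\{\eta^{(m)}\}$.

\begin{theorem}\label{thm:main}
Under (C1)--(C4), the posterior is proper and the block Gibbs sampler is geometrically ergodic.
\end{theorem}

Appendix \ref{app:main} contains the proof. Informally, an iteration multiplies a large $\tau_j$ by about $\chi^2_{\nu_j}/\chi^2_{q_j}$ when $b_j=0$, and it multiplies a large $1/\tau_j$ by about $\chi^2_{d_j}/\chi^2_{\nu_j}$. Conditions (C1) and (C2) say that in both ratios the numerator has fewer degrees of freedom.

By Section \ref{sec:prop}, Theorem \ref{thm:main} contains Theorems 2 and 3 of \citet{WR}. We record this, together with the consequence of Theorem \ref{thm:prop}(a).

\begin{corollary}
The block Gibbs sampler is geometrically ergodic in each of the following cases:
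\begin{enumerate}[label=(\roman*)]
\item (C1) and (A1)--(A3) hold;
\item the design is as in Setting B and (B1)--(B4) hold;
\item (C3) and (C4) hold and the posterior is proper.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:extra}
In case (ii), \citet{WR} also require an $s\in(0,1]$ with $s<\min_j\nu_j/2$ and
\[
2^{-s}\sum_{j=1}^r\frac{\Gamma(\nu_j/2-s)}{\Gamma(\nu_j/2)}\,\zeta_j^s<1.
\]
Here $\zeta_j$ is the trace of the $j$th diagonal block of the projection onto the space of all $u$ with $Zu$ in the column space of $X$. That space is $\mathcal U_1\times\dots\times\mathcal U_r$, so $\zeta_j=1$. By Jensen's inequality the left side is $\sum_jE[(\chi^2_{\nu_j})^{-s}]\ge\sum_j\nu_j^{-s}\ge\sum_j1/\nu_j$.

The requirement therefore fails for the $3\times3$ two-way random effects model with an intercept, $a_j=-1/2$ and $b_j=0$, where $\nu_1=\nu_2=2$. Yet (B1)--(B4) hold there if the successes are exactly the diagonal cells: take $e$ proportional to $2$ on the diagonal and $1$ elsewhere. Thus (ii) is strictly stronger than their Theorem 3.
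\end{remark}

\section{The Haar PX-DA algorithm}\label{sec:px}

Following \citet{LW} and \citet{HM08}, \citet{WR} also considered a Haar parameter expanded data augmentation (PX-DA) algorithm. At the end of Step 1 it replaces $v$ by $gv$, where $g>0$ and $g^2\sim\chi^2_n/\{v^T(I-H)v\}$.

\begin{corollary}
Under (C1)--(C4), the Haar PX-DA algorithm is geometrically ergodic.
\end{corollary}

\begin{proof}
Under $\Pi$, the density of $v$ given $\tau$ is proportional to $\exp\{-v^T(I-H)v/2\}$ on the cone $\mathcal Z$. In polar coordinates, the extra move redraws $\|v\|$ from its conditional law given $v/\|v\|$ and $\tau$. It therefore preserves the $\xi$-marginal of $\Pi$. By \eqref{eq:angle} below, $v^T(I-H)v\ge\varepsilon^2\|v\|^2$, and so $E(\|gv\|^2\mid\eta)\le n/\varepsilon^2$. Since $\tau$ and Step 2 are unchanged, Appendix \ref{app:main} applies to the chain of pairs $(gv,\tau)$, with this bound in place of \eqref{eq:d1}.
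\end{proof}

\section{Discussion}\label{sec:disc}

One drift function handles full rank and rank deficient designs alike, and under (C3) and (C4) it covers every choice of $a_j$ and $b_j\ge0$ that gives a proper posterior. For $r=1$, (C3) asks only that $X$ have full column rank. For nested factors it typically fails, as do (A1) and (B3), and it would be interesting to find an equally short argument for such designs. Our minorization constant comes from compactness, so the proof does not give a numerical convergence rate.

\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

Throughout, $C$ is a finite positive constant that may change from line to line. It never depends on $\eta$, $\xi$ or the iteration number.

\subsection{Proof of Theorem \ref{thm:prop}}\label{app:prop}

\begin{proof}
Let $\ell(u)=\int\Pr(Y=y\mid\eta)\,d\beta$. Then $c(y)=\int E[\ell(u)\mid\tau]\,\pi(\tau)\,d\tau$, where $u$ has its prior law given $\tau$. Put $T(u)=\max_j\|u_j-P_ju_j\|$ and, for $x>0$,
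\[
\Lambda(x)=\int\Pr(T(u)\le x\mid\tau)\,\pi(\tau)\,d\tau
=\prod_{j=1}^r\int_0^\infty\Pr(\chi^2_{q_j-d_j}\le x^2\tau_j)\,\tau_j^{a_j-1}e^{-b_j\tau_j}\,d\tau_j.
\]
The probability $\Pr(\chi^2_k\le z)$ lies between two positive multiples of $\min(1,z)^{k/2}$. Hence $\Lambda(1)<\infty$ if and only if (C1) and (C2) hold. In that case $\Lambda(x)\le Cx^t$ for all $x>0$. Indeed, rescale $\tau_j$ if $b_j=0$, and bound the probability by $C(x^2\tau_j)^{(q_j-d_j)/2}$ if $b_j>0$.

(a) For the probit link, $\ell$ is bounded away from zero on bounded sets. It is unchanged when $u_j$ is replaced by $u_j-P_ju_j$, because this amounts to translating $\beta$. So $\ell\ge1/C$ on $\{T\le1\}$, and $c(y)\ge\Lambda(1)/C$.

(b) As in \citet{CS}, we bound the likelihood by a tail probability of $\delta$. For $z=W\eta$, (C4) gives $\sum_ie_ic_iz_i=0$, so
\[
\varepsilon\|z\|\le\sum_ie_i|z_i|=\sum_ie_i(|z_i|+c_iz_i)\le2n\max_ic_iz_i.
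\]
Also $\Pr(Y_i=y_i\mid\eta)\le\Pr(|\delta|\ge c_iz_i)$ for each $i$. Thus $\Pr(Y=y\mid\eta)\le\Pr(\|W\eta\|\le\Delta)$, where $\Delta=1+2n|\delta|/\varepsilon$. For fixed $u$, the set $\{\beta:\|W\eta\|\le\Delta\}$ has volume at most $C\Delta^p$, since $X$ has full column rank. By \eqref{eq:kappa} it is empty unless $T(u)\le\sqrt\kappa\,\Delta$. Tonelli's theorem now gives
\[
c(y)\le CE[\Delta^p\Lambda(\sqrt\kappa\,\Delta)]\le CE[\Delta^{p+t}]<\infty.\qedhere
\]
\end{proof}

\subsection{Two lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:normal}
Assume (C3) and (C4). Let $(v,\tau)\in\mathsf S$ and $\eta\sim N(\Sigma^{-1}W^Tv,\Sigma^{-1})$. Then, for each $j$,
\begin{enumerate}[label=(\alph*)]
\item $E\|W\eta\|^2\le(1-\varepsilon^2)\|v\|^2+n$;
\item $(\kappa+\tau_j)\|u_j\|^2$ is stochastically at least as large as $\chi^2_{q_j}$;
\item $\tau_j\|P_ju_j\|^2\sim\chi^2_{d_j}$.
\end{enumerate}
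\end{lemma}

\begin{proof}
(a) Since $W\eta\sim N(Hv,H)$, we have $E\|W\eta\|^2=\|Hv\|^2+\operatorname{tr}H$. From $W^TW\preceq\Sigma$ we get $H^2\preceq H$. So the eigenvalues of $H$ lie in $[0,1]$, and $\operatorname{tr}H\le n$. By (C4), the unit vector $f=-(c_1e_1,\dots,c_ne_n)^T$ satisfies $W^Tf=0$, and hence $Hf=0$. As $v\in\mathcal Z$, we also have $f^Tv=\sum_ie_i|v_i|\ge\varepsilon\|v\|$. Therefore
\begin{equation}\label{eq:angle}
\|Hv\|^2\le v^THv\le\|v\|^2-(f^Tv)^2\le(1-\varepsilon^2)\|v\|^2.
\end{equation}

(b) By \eqref{eq:kappa}, $\Sigma\preceq\operatorname{diag}(\kappa I_p,(\kappa+\tau_1)I_{q_1},\dots,(\kappa+\tau_r)I_{q_r})$. Inverting, we see that $(\kappa+\tau_j)^{1/2}u_j$ has covariance matrix $\succeq I_{q_j}$. In an orthonormal eigenbasis of this matrix, its coordinates are independent normal variables with variances at least one. The probability that such a variable lies in $[-x,x]$ is the standard normal measure of an interval of length at most $2x$, which is at most that of $[-x,x]$. So each squared coordinate is stochastically at least $\chi^2_1$, and (b) follows on summing.

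(c) Given $h\in\mathcal U_j$, there is a vector $\eta_h$ with $W\eta_h=0$ whose $u_j$-block is $h$ and whose other random effect blocks are zero. By the definition of $\Sigma$,
\[
\tau_jh^Tu_j=\eta_h^T\Sigma\eta\sim N(\eta_h^TW^Tv,\ \eta_h^T\Sigma\eta_h)=N(0,\tau_j\|h\|^2).
\]
As this holds for all $h\in\mathcal U_j$, the vector $\tau_j^{1/2}P_ju_j$ is standard normal on $\mathcal U_j$.
\end{proof}

\begin{lemma}\label{lem:scalar}
\begin{enumerate}[label=(\alph*)]
\item If $U$ is a $N(\theta,1)$ variable conditioned on its sign, then $EU^2\le\theta^2+2$.
\item If $k\ge0$ and $0<2s<l-k$, then $\psi_s(k,l):=E[(\chi^2_k)^s]\,E[(\chi^2_l)^{-s}]<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The derivative of $xe^{-(x-\theta)^2/2}$ integrates to zero over either half-line, which gives $E[U(U-\theta)]=1$. Now use $U^2-\theta^2\le2U(U-\theta)$.

(b) The product is zero if $k=0$. Otherwise
\[
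\psi_s(k,l)=\frac{\Gamma(k/2+s)\,\Gamma(l/2-s)}{\Gamma(k/2)\,\Gamma(l/2)},
\]
which is strictly log-convex in $s$ and equals one at $s=0$ and at $s=(l-k)/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the following standard result, in the form given by \citet[Theorem 1.2]{HaMa}.

\begin{harris}
Let $K$ be a Markov kernel on a measurable space $\mathsf S$, and let $V:\mathsf S\to[0,\infty)$ be measurable. Suppose that $KV\le\gamma V+L$ for some $\gamma\in(0,1)$ and $L\ge0$. Suppose also that, for some $R>2L/(1-\gamma)$, there are $\alpha\in(0,1)$ and a probability measure $Q$ with $K(\xi,\cdot)\ge\alpha Q$ whenever $V(\xi)\le R$. Then $K$ has a unique invariant probability measure $\mu$, and there are $C<\infty$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:harris}
\|K^m(\xi,\cdot)-\mu\|_{\rm TV}\le C(1+V(\xi))\rho^m\qquad\text{for all }\xi\in\mathsf S,\ m\ge0.
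\end{equation}
\end{harris}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K$ be the kernel of the chain $\{\xi^{(m)}\}_{m\ge1}$. From $\xi=(v,\tau)$, it draws $\eta$ by Step 2 and then $\xi'=(v',\tau')$ by Step 1. By (C1) and (C2), we can fix $s\in(0,1)$ such that $2s<\nu_j-d_j$ for all $j$, and $2s<q_j-\nu_j$ whenever $b_j=0$. Define $V$ by \eqref{eq:V}.

\medskip\noindent\emph{Drift.} Expectations here are conditional on $\xi$. Lemmas \ref{lem:scalar}(a) and \ref{lem:normal}(a) give
\begin{equation}\label{eq:d1}
E\|v'\|^2\le E\|W\eta\|^2+2n\le(1-\varepsilon^2)\|v\|^2+3n.
\end{equation}
For the precisions we use \eqref{eq:tau}, the independence of $G_j$ and $\eta$, and the subadditivity of $x\mapsto x^s$. If $b_j>0$, then $E[(\tau_j')^s]\le(2b_j)^{-s}E[G_j^s]$, a constant. If $b_j=0$, then Lemma \ref{lem:normal}(b) gives
\begin{equation}\label{eq:d2}
E[(\tau_j')^s]=E[G_j^s]\,E\|u_j\|^{-2s}\le\psi_s(\nu_j,q_j)\,(\tau_j^s+\kappa^s).
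\end{equation}
In either case, $\|u_j\|^2\le\|P_ju_j\|^2+\kappa\|W\eta\|^2$ by \eqref{eq:kappa}. Hence
\begin{align}
E[(\tau_j')^{-s}]&\le E[G_j^{-s}]\Big(E\|P_ju_j\|^{2s}+E\big[(2b_j+\kappa\|W\eta\|^2)^s\big]\Big)\nonumber\\
&\le\psi_s(d_j,\nu_j)\,\tau_j^{-s}+C(1+\|v\|^{2s}),\label{eq:d3}
\end{align}
by Lemma \ref{lem:normal}(c) for the first term, and by Jensen's inequality and Lemma \ref{lem:normal}(a) for the second.

By Lemma \ref{lem:scalar}(b), some $\gamma<1$ exceeds $1-\varepsilon^2$ and all the coefficients $\psi_s$ in \eqref{eq:d2} and \eqref{eq:d3}. Since $s<1$, any fixed multiple of $\|v\|^{2s}$ is at most $(\gamma-1+\varepsilon^2)\|v\|^2$ plus a constant. Adding the bounds gives $KV\le\gamma V+L$ for a finite $L$.

\medskip\noindent\emph{Minorization.} For any $R$, the set $\{V\le R\}$ is a compact subset of $\mathsf S$. The normal density in Step 2 is positive and jointly continuous in $(\eta,\xi)$. It is therefore at least some $\alpha\in(0,1)$ on $B\times\{V\le R\}$, where $B=[0,1]^{p+q}$. Thus $K(\xi,\cdot)\ge\alpha Q$ on $\{V\le R\}$, where $Q$ is the law of the output of Step 1 when $\eta$ is uniform on $B$. Harris' theorem now gives \eqref{eq:harris}.

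\medskip\noindent\emph{Propriety.} Let $M$ be the measure on $\mathsf S$ with the finite positive density $\int\pi^*(\eta,\xi)\,d\eta$. It is $\sigma$-finite. It is also $K$-invariant by Tonelli's theorem, because the two steps draw from the conditionals of $\pi^*$. Choose a set $O$ with $M(O)<\infty$ and $\mu(O)>0$. By \eqref{eq:harris} and Fatou's lemma,
\[
M(O)=\lim_{m\to\infty}\int K^m(\xi,O)\,M(d\xi)\ge\mu(O)\,M(\mathsf S).
\]
So $M(\mathsf S)<\infty$ and the posterior is proper. By uniqueness, $\mu$ is the $\xi$-marginal of $\Pi$.

\medskip\noindent\emph{The full chain.} For $m\ge1$, the conditional law of $\eta^{(m)}$ given $\xi^{(m)}$ is the same as under $\Pi$. The left side of \eqref{eq:ge} thus equals the total variation distance between the law of $\xi^{(m)}$ and $\mu$. By \eqref{eq:harris}, this is at most
\[
C\Big(1+E\big[V(\xi^{(1)})\mid\eta^{(0)}=\eta\big]\Big)\rho^{m-1}.
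\]
The expectation is finite for every $\eta$, since $v^{(1)}$ has finite second moments and each $\tau_j^{(1)}$ has a gamma law whose shape, $\nu_j/2$ or $1$, exceeds $s$. This proves \eqref{eq:ge}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Albert and Chib(1993)]{AC}
Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. \emph{J. Amer. Statist. Assoc.}, 88:669--679.

\bibitem[Ascolani and Zanella(2025)]{AZ}
Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

\bibitem[Chakraborty and Khare(2017)]{CK}
Chakraborty, S. and Khare, K. (2017). Convergence properties of Gibbs samplers for Bayesian probit regression with proper priors. \emph{Electron. J. Stat.}, 11:177--210.

\bibitem[Chen and Shao(2001)]{CS}
Chen, M.-H. and Shao, Q.-M. (2001). Propriety of posterior distribution for dichotomous quantal response models. \emph{Proc. Amer. Math. Soc.}, 129:293--302.

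\bibitem[Chen et~al.(2002)]{CSX}
Chen, M.-H., Shao, Q.-M., and Xu, D. (2002). Necessary and sufficient conditions on the propriety of posterior distributions for generalized linear mixed models. \emph{Sankhy\=a A}, 64:57--85.

\bibitem[de~la Cruz and Humeniy(2026a)]{dH1}
de la Cruz, R. and Humeniy, N. (2026a). Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600.

\bibitem[de~la Cruz and Humeniy(2026b)]{dH2}
de la Cruz, R. and Humeniy, N. (2026b). Geometric ergodicity of Gibbs samplers for linear mixed models with several heavy-tailed random-effect components and unknown tail parameters. arXiv:2611.28413.

\bibitem[Flegal and Jones(2010)]{FJ}
Flegal, J. M. and Jones, G. L. (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. \emph{Ann. Statist.}, 38:1034--1070.

\bibitem[Hairer and Mattingly(2011)]{HaMa}
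Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Progr. Probab. 63, pages 109--117. Birkh\"auser, Basel.

\bibitem[Hobert and Marchev(2008)]{HM08}
Hobert, J. P. and Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. \emph{Ann. Statist.}, 36:532--554.

\bibitem[Liu and Wu(1999)]{LW}
Liu, J. S. and Wu, Y. N. (1999). Parameter expansion for data augmentation. \emph{J. Amer. Statist. Assoc.}, 94:1264--1274.

\bibitem[Qin and Hobert(2019)]{QH}
Qin, Q. and Hobert, J. P. (2019). Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression. \emph{Ann. Statist.}, 47:2320--2347.

\bibitem[Rao and Roy(2021)]{RaoRoy}
Rao, Y. and Roy, V. (2021). Block Gibbs samplers for logistic mixed models: convergence properties and a comparison with full Gibbs samplers. arXiv:2101.03849.

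\bibitem[Rao and Roy(2023)]{RaoRoy2}
Rao, Y. and Roy, V. (2023). Necessary and sufficient conditions for posterior propriety for generalized linear mixed models. arXiv:2302.00665.

\bibitem[Roberts and Rosenthal(1997)]{RR97}
Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. \emph{Electron. Comm. Probab.}, 2:13--25.

\bibitem[Rom\'an and Hobert(2012)]{RH12}
Rom\'an, J. C. and Hobert, J. P. (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. \emph{Ann. Statist.}, 40:2823--2849.

\bibitem[Roy and Hobert(2007)]{RH07}
Roy, V. and Hobert, J. P. (2007). Convergence rates and asymptotic standard errors for Markov chain Monte Carlo algorithms for Bayesian probit regression. \emph{J. R. Stat. Soc. Ser. B}, 69:607--623.

\bibitem[Tan and Hobert(2009)]{TH}
Tan, A. and Hobert, J. P. (2009). Block Gibbs sampling for Bayesian random effects models with improper priors: convergence and regeneration. \emph{J. Comput. Graph. Statist.}, 18:861--878.

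\bibitem[Wang and Roy(2018)]{WR}
Wang, X. and Roy, V. (2018). Convergence analysis of the block Gibbs sampler for Bayesian probit linear mixed models with improper priors. \emph{Electron. J. Stat.}, 12:4412--4439. arXiv:1706.01846.

\end{thebibliography}

\end{document}
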